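\documentclass[twoside]{article}
\usepackage{amsmath,amssymb}

\begin{document}
\title{\bf Harmonic-type Golden Section and Multiple Online Leasing:\\
A Telescoping Proof of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A group needs $m$ pairs of skis for a common, unknown, continuous
duration. Each pair can be rented at rate $1$ or bought at price $s$.
Hu, Luo and Xu showed that there is exactly one optimal deterministic
strategy, which buys one pair at each harmonic-type golden section point
of $[0,s]$. Its competitive ratio is $\alpha_m=1+\omega/m$, where
$\omega>0$ satisfies $\sum_{k=0}^{m-1}1/(\omega+k)=1$, and $\alpha_m$
decreases strictly from $2$ to $e/(e-1)$.

We give a short, self-contained proof of this theorem for all $m\geq1$ and
$s>0$. Optimality and uniqueness come together from one telescoping sum,
with no purchase-by-purchase comparison of two strategies. The existence
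of $\omega$, the strict monotonicity and the limit come together from the
midpoint and trapezoid bounds for one integral, which give
$\frac1{2(m+1)}<\alpha_m-\frac e{e-1}<\frac1{2m}$.
\end{abstract}

\noindent{\bf Keywords:} Harmonic-type golden section, Multiple online
leasing, Ski rental, Competitive ratio, Telescoping sum

\section{Introduction}

The central result of Hu, Luo and Xu [2] is that a generalization of the
golden section describes the best deterministic way to rent or buy several
pairs of skis. It consists of their Theorems 5.1--5.3, which rest on their
Theorems 2.3 and 2.4. This paper gives a simpler proof of that result,
using only elementary calculus. The results of [2] on generalized
Fibonacci sequences are independent of it and are not treated here.

\subsection*{1.1\ \ The Golden Section and Its Harmonic-type Extension}

The golden ratio $\omega=(1+\sqrt5)/2$ cuts the unit interval into two
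pieces, of lengths $1/\omega$ and $1/(\omega+1)$. Hu, Luo and Xu [2]
extended this to $m$ pieces, of lengths
$1/\omega,\dots,1/(\omega+m-1)$, with $\omega$ chosen to make the total
equal to $1$. They showed that $\omega/m$ decreases with $m$ by a
contradiction argument that applies the mean value theorem on $m+1$
intervals. They treated existence and the limit separately. Later in their
paper, when studying numerical approximation, they stated a narrow
enclosure for $\omega$. We prove that enclosure directly and observe that
it makes all three earlier arguments unnecessary.

\subsection*{1.2\ \ Ski Rental with One Pair and with Several Pairs}

For one pair of skis in continuous time, the best competitive ratio is $2$
for deterministic strategies (Karlin et al.\ [4]) and $e/(e-1)$ for
randomized ones (Karlin et al.\ [3]). Wu et al.\ [6] considered several
commodities used together. They gave an algorithm whose ratio lies between
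$e/(e-1)$ and $2$, and showed it to be optimal when all commodities have
the same rent-to-buy ratio. Wang et al.\ [5] added a group purchase
option. They also report [5, Section 3.1] that Meng et al.\ found the
optimal deterministic policy for identical skiers, with a ratio that
decreases to $e/(e-1)$ as the group grows. Thus the theorem has close
predecessors. We rely on the abstract of [6] and on the account in [5] for
these results, and our comparison of proofs is with [2].

In [2], the candidate strategy is found by equalizing the cost ratios at
the purchase times. An induction then shows that a competitor which is at
least as good makes no purchase earlier than the candidate does. Two more
comparisons show that neither its last purchase nor any other can be
later. We replace these three steps by a single sum.

\subsection*{1.3\ \ The Case of Two Pairs}

The idea is already visible for $m=2$. Let $\omega=(1+\sqrt5)/2$. For any
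purchase times $t_1\leq t_2$, put
$$a_1=\frac{t_1+s}{\omega+1},\qquad a_2=\frac{t_1+t_2+2s}{\omega+2}.$$
Suppose the competitive ratio is at most $1+\omega/2=(5+\sqrt5)/4$. Since
skiing may stop at $t_1$ or at $t_2$, we need $a_1\leq t_1$, $a_2\leq t_2$
and $a_2\leq s$. But, identically in $t_1$ and $t_2$,
$$\frac{t_1-a_1}{\omega}+\frac{t_2-a_2}{\omega+1}+(s-a_2)=0 .$$
All three inequalities are therefore equalities, which gives
$t_1=s/\omega=(\sqrt5-1)s/2$ and $t_2=s$. Section 3 derives these
inequalities and the identity for every $m$.

\subsection*{1.4\ \ Content and Organization}

$\bullet$ {\bf Section 2} locates the positive root of the harmonic-type
golden section equation.

\noindent$\bullet$ {\bf Section 3} describes the leasing model and proves
the main result, as Theorems 3.1--3.3.

\noindent$\bullet$ {\bf Section 4} summarizes the simplifications and
raises two questions.

\section{Harmonic-type Higher-dimensional Golden Section}

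\noindent{\bf Definition 2.1} (Hu, Luo and Xu [2])~ Let $m\geq1$ be an
integer. The {\it section basis} $\omega=\omega_m$ is the positive root of
\begin{equation}\label{eq:root}
H_m(x):=\frac1x+\frac1{x+1}+\cdots+\frac1{x+m-1}=1,
\end{equation}
and the {\it balance ratio} is $\alpha_m=1+\omega/m$. The
{\it harmonic-type golden section points} of $[0,s]$ are the $m$ points
$s\sum_{j=0}^{k-1}1/(\omega+j)$, $k=1,\dots,m$. The last of them is $s$.

\medskip\noindent{\bf Theorem 2.1}~ {\it For every $m\geq1$, equation
\eqref{eq:root} has exactly one positive root, and}
\begin{equation}\label{eq:interlace}
\frac{e}{e-1}+\frac1{2(m+1)}<\alpha_m<\frac{e}{e-1}+\frac1{2m}.
\end{equation}

{\bf Proof}~ Put $\mu=m/(e-1)$ and $\theta=\mu/(2\mu+1)$. The function
$1/u$ is strictly convex, so for $y\geq\mu$ the midpoint and trapezoid
bounds (the Hermite--Hadamard inequality) give
$$\frac1{y+\frac12}<\int_y^{y+1}\frac{du}{u}
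<\frac12\Big(\frac1y+\frac1{y+1}\Big)
=\frac1{y+\frac{y}{2y+1}}\leq\frac1{y+\theta}.$$
Add these inequalities for $y=\mu,\mu+1,\dots,\mu+m-1$. As $\mu+m=e\mu$,
the integrals add up to $1$. Hence
$$H_m(\mu+\tfrac12)<1<H_m(\mu+\theta).$$
Since $H_m$ is continuous and strictly decreasing on $(0,\infty)$, there
is exactly one positive root, and
\begin{equation}\label{eq:enclosure}
\mu+\theta<\omega<\mu+\tfrac12 .
\end{equation}
Finally, $e<3$ gives $\mu>m/2$, so $\theta>m/(2m+2)$. Dividing
\eqref{eq:enclosure} by $m$ and adding $1$ yields \eqref{eq:interlace}.
\hfill$\Box$

\medskip\noindent{\bf Remark 2.1}~ The enclosure \eqref{eq:enclosure} is
Corollary 8.1 of [2]. It is obtained there from similar bounds on the
logarithm, combined with an ordering of exact and approximate purchase
times that is observed in a table for $m\leq10$. The proof above does not
need that ordering.

\section{Multiple Online Leasing Problem}

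\subsection*{3.1\ \ The Problem and the Competitive Model}

We use the model of [2, Section 5.1]. Fix $m\geq1$ and $s>0$. All $m$
pairs are needed until an unknown real time $T>0$. Each pair costs $1$ per
unit time until it is bought, and buying it costs $s$. The optimal offline
cost is $m\min\{T,s\}$. A strategy with cost $C(T)$ has competitive ratio
$$\sup_{T>0}\frac{C(T)}{m\min\{T,s\}} .$$

While skiing continues, the group learns only that it has not yet ended. A
deterministic strategy is therefore a list of purchase times
$0\leq t_1\leq\cdots\leq t_m\leq\infty$, and the $k$-th purchase is made
if $t_k\leq T$. The ratio is infinite if $t_1=0$ (let $T\to0$) or if
$t_m=\infty$ (let $T\to\infty$). So we assume $0<t_1$ and $t_m<\infty$.
Simultaneous purchases and purchases after time $s$ are allowed.

Set $t_0=c_0=0$, and let
$$c_k=\sum_{i=1}^k(t_i+s)$$
be the total spent on the first $k$ pairs, rent included, once they have
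been bought. If exactly $k$ pairs have been bought by time $T$, then
$t_k\leq T$ and
\begin{equation}\label{eq:cost}
C(T)=c_k+(m-k)T .
\end{equation}

\subsection*{3.2\ \ The Optimal Competitive Algorithm}

\noindent{\bf Golden Section Strategy} (Hu, Luo and Xu [2])~ Buy one pair
at each harmonic-type golden section point of $[0,s]$. That is, take
$t_k-t_{k-1}=s/(\omega+k-1)$ for $k=1,\dots,m$.

\medskip\noindent{\bf Lemma 3.1}~ {\it Let $x>0$. A strategy satisfies
$c_k=(x+k)t_k$ for all $k=1,\dots,m$ if and only if
$t_k-t_{k-1}=s/(x+k-1)$ for all $k=1,\dots,m$.}

\medskip{\bf Proof}~ The sequences $c_k$ and $(x+k)t_k$ both vanish at
$k=0$. Their increments are $t_k+s$ and $t_k+(x+k-1)(t_k-t_{k-1})$,
respectively. \hfill$\Box$

\medskip\noindent{\bf Theorem 3.1}~ {\it The Golden Section Strategy has
competitive ratio $\alpha_m$.}

\medskip{\bf Proof}~ By Lemma 3.1, $c_k=(\omega+k)t_k$. For $T<s$,
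formula \eqref{eq:cost} gives
$$C(T)=(\omega+k)t_k+(m-k)T\leq(\omega+m)T .$$
For $T\geq s=t_m$, it gives $C(T)=(\omega+m)s$. The ratio is thus
$(\omega+m)/m=\alpha_m$. \hfill$\Box$

\medskip\noindent{\bf Theorem 3.2}~ {\it The Golden Section Strategy is
the only deterministic strategy with competitive ratio at most $\alpha_m$.
Hence it is the unique optimal deterministic strategy.}

\medskip{\bf Proof}~ Take any strategy with
$C(T)\leq(\omega+m)\min\{T,s\}$ for all $T>0$. By time $t_k$, the first
$k$ pairs have cost $c_k$ and each other pair has cost at least $t_k$.
Therefore
$$c_k+(m-k)t_k\leq C(t_k)\leq(\omega+m)t_k,
\qquad c_m=C(t_m)\leq(\omega+m)s .$$
In terms of $a_k=c_k/(\omega+k)$, these inequalities say that
\begin{equation}\label{eq:slack}
a_k\leq t_k\quad(k=1,\dots,m),\qquad a_m\leq s .
\end{equation}
By the definition of $a_k$, we have $a_0=0$ and
$$(\omega+k-1)(a_k-a_{k-1})=(c_k-a_k)-c_{k-1}=s+(t_k-a_k).$$
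Divide by $\omega+k-1$ and sum over $k=1,\dots,m$. The left side
telescopes, and $H_m(\omega)=1$, so
\begin{equation}\label{eq:key}
a_m=s+\sum_{k=1}^m\frac{t_k-a_k}{\omega+k-1}.
\end{equation}
By \eqref{eq:slack}, every term of the sum is nonnegative, while
$a_m\leq s$. So every term is zero, that is, $c_k=(\omega+k)t_k$ for all
$k$. By Lemma 3.1, the strategy is the Golden Section Strategy.
\hfill$\Box$

\medskip\noindent{\bf Theorem 3.3}~ {\it The optimal deterministic ratio
$\alpha_m$ is strictly decreasing in $m$ and tends to $e/(e-1)$. It is the
only solution $\alpha\in(e/(e-1),2]$ of}
$$\sum_{k=0}^{m-1}\frac1{m(\alpha-1)+k}=1 .$$

{\bf Proof}~ By \eqref{eq:interlace},
$$\frac e{e-1}<\alpha_{m+1}<\frac e{e-1}+\frac1{2(m+1)}<\alpha_m .$$
This gives the monotonicity and the limit. Since $\alpha_1=2$, it also
gives $\alpha_m\in(e/(e-1),2]$. The equation in the theorem is
\eqref{eq:root} with $x=m(\alpha-1)$, and \eqref{eq:root} has only one
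positive root. \hfill$\Box$

\medskip\noindent{\bf Remark 3.1}~ Theorems 5.1--5.3 of [2] are phrased
for the Control and Balancing Strategy. It is defined by requiring that
$0<t_1<\cdots<t_m=s$ and that the ratios $C(t_k)/(mt_k)$ all be equal.
Write the first ratio as $1+x/m$, where $x=s/t_1>0$. By \eqref{eq:cost},
the ratios are all equal exactly when $c_k=(x+k)t_k$ for all $k$. By Lemma
3.1, this means $t_k-t_{k-1}=s/(x+k-1)$ for all $k$, and then $t_m=s$
means $x=\omega$. So the two strategies are the same, and Theorems
3.1--3.3 give those three theorems in full.

\medskip\noindent{\bf Remark 3.2}~ Identity \eqref{eq:key} says that a
combination of the $m+1$ slacks in \eqref{eq:slack}, with positive
weights, vanishes for every strategy. It is thus a dual certificate in the
sense of linear programming, and uniqueness is complementary slackness.
Duality is a standard tool for ski rental (Buchbinder and Naor [1]). Here
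the substitution $a_k=c_k/(\omega+k)$ produces the certificate without
setting up a dual program.

\section{Conclusions and Future Work}

The theorem and the strategy are those of [2], with the predecessors named
in Section 1.2. This paper simplifies the proof in two places.

1)~{\it Optimality and Uniqueness}~ The induction and the two further
comparisons in [2, Theorem 5.2] are replaced by identity \eqref{eq:key}.
The identity also explains the harmonic sum: the number $a_k$ must advance
by at least $s/(\omega+k-1)$ at the $k$-th purchase, and it may not pass
$s$.

2)~{\it Dependence on the Number of Pairs}~ The separate arguments for
existence, monotonicity and convergence in [2, Theorems 2.3 and 2.4] are
replaced by one estimate. It shows that the ratios $\alpha_m$ interlace
with the numbers $e/(e-1)+1/(2m)$.

\medskip Two questions about the method remain:

$\bullet$ Does a similar identity determine the optimal strategy when the
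items have different rent-to-buy ratios?

$\bullet$ How much of the argument survives in discrete time, where
rounding may prevent equality in \eqref{eq:slack}?

\end{document}
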